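# The Value of State Information for Forwarding in Heterogeneous Delay Tolerant Networks with Multiple Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A packet must reach many destinations in a delay tolerant network, and each copy given to a relay costs energy. When all pairs of nodes meet at the same rate, a timer derived from the fluid limit is known to be asymptotically as good as the optimal closed loop policy. We consider $K$ nodes with arbitrary Poisson meeting rates $\lambda_{ij}$, a bounded total meeting rate per node, a fixed deadline and a fixed copying cost. We show that the value of knowing the network state is governed by $\delta=K^{-1}\sum_{i,j}\lambda_{ij}^2$.

The fluid control problem is equivalent to a concave maximization, whose solution is one timer per relay. These timers lose $O(\delta)$ per node against the optimal closed loop policy. The order is exact on every network whose total rates are also bounded below. For suitable destinations, source rates, deadline and cost, every distributed policy loses $\Omega(\delta)$, even if nodes other than the sources exchange unlimited control information.

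If the rates are unknown, timers computed from a meeting trace of length $W$ lose $O(\delta+1/W)$ per node, whatever the size of the network. Finally, timers are within $O(\delta+\sqrt{\log K/K})$ of optimal for the sum of delivery delay and energy, provided the destinations form a positive fraction of the nodes and meet the sources at rates bounded below.

## I. Introduction

In a *delay tolerant network* (DTN) [2], mobile nodes communicate only during brief meetings, and a packet advances by being carried and copied. Under *epidemic* relaying [3], any node that holds the packet may copy it to any node that does not. Some nodes are destinations. The others are relays, which are useful only as carriers. A copy to a relay speeds up delivery but consumes energy, so copying has to be controlled.

The best control uses the current set of carriers, which no node knows. Singh, Altman, Kumar and Sundaresan [1] showed that this knowledge is asymptotically worthless when all pairs meet at the same rate: a timer computed from the fluid limit does as well as the optimal closed loop policy. They solve the closed loop problem, whose state is a pair of counts, and pass to the limit.

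Measured meeting rates, however, vary widely from pair to pair [4]. With $K$ distinguishable nodes the closed loop problem has $2^K$ states, and a controller can aim its copies at relays whose own acquaintances are still waiting. We ask on which networks timers remain nearly optimal, how much they lose, and how to find them when the rates are unknown.

**Related work:** Neglia and Zhang [5] found the optimal closed loop policy for one destination and identical nodes. Threshold controls have been derived in fluid models by Altman et al. [6], by Eshghi et al. [7] for energy classes, and by Venkatramanan and Kumar [8] for evolving interest in the content. Basilico et al. [9] give approximation algorithms for multiclass DTNs. Gast et al. [10] justify fluid control of large Markov decision processes. Their theory requires exchangeable objects with finitely many states, so it covers a fixed number of node classes but not an arbitrary rate matrix.

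The fluid model with one equation per node is standard for uncontrolled epidemics [11], and Sridhar and Kar [12] bound its error on general networks. Its description through cumulative infection rates, which we use, appears in Lee et al. [13]. These error bounds do not cover a controller that observes the state and can correlate the nodes at will.

The closest result in form is that of Jackson and Lacker [14]. For controlled diffusions with convex costs, they bound the gap between full information and distributed control by the analogue of our $\delta$. Their agents interact only through the cost, and they note that coupled dynamics lie outside their method. In forwarding, the interaction is entirely in the dynamics and the controls are bang-bang.

**Our contributions:** We assume Poisson meetings and a bounded total meeting rate at each node. We assume no node classes, regularity, connectivity or limiting structure. Constants depend on the rate bound, the deadline and the copying cost, but not on $K$.

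We show that the fluid problem is a concave maximization in suitable variables (Theorem III.1). Our main result is that the resulting timers lose $O(\delta)$ per node against every closed loop policy (Theorem IV.1). If each node has $d$ equally frequent acquaintances, the loss is $O(1/d)$ on any graph, although the controller observes local fluctuations of order $1/\sqrt d$. If the total rates are also bounded below, each network has an instance on which every distributed policy loses $\Omega(\delta)$ (Theorem IV.2). Among such networks, timers are therefore asymptotically optimal for all instances exactly when $\delta\to0$.

The conclusion of [1] poses two further problems: delivery by a deadline, and unknown parameters. The former is our basic setting. For the latter, Theorem V.1 shows that a trace with $O(1/\epsilon)$ meetings per node adds only $\epsilon$ to the loss per node, even if almost no pair of nodes meets in the trace. Theorem VI.1 extends the asymptotic optimality result of [1], for its delay objective, to heterogeneous networks in which every destination meets the sources at a rate bounded below.

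We never solve the closed loop problem. The proofs rest on an exact formula for the reward of an arbitrary policy (Lemma B.2), built from the standard exponential martingale of a point process [15]. The proof of Theorem V.1 also adapts the monotonicity argument of Lasry and Lions [16].

## II. The System Model

There are $K$ nodes, divided into a set $\mathcal D$ of destinations and a set $\mathcal R$ of relays. None has the packet at time $0$. In addition there are sources, which hold it from the start.

*1) Mobility model:* Nodes $i$ and $j$ meet according to a Poisson process of rate $\lambda_{ij}=\lambda_{ji}$, with $\lambda_{ii}=0$. Node $j$ meets sources according to a Poisson process of rate $\beta_j\ge0$. All these processes are independent, and
$$\beta_j+\sum_i\lambda_{ij}\le\Lambda\quad\text{for every }j.\tag{1}$$
We put
$$n_i=\Big(\sum_j\lambda_{ij}^2\Big)^{1/2},\qquad \delta=\frac1K\sum_i n_i^2.\tag{2}$$
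Thus $\delta\le\Lambda\max\lambda_{ij}$. In the model of [1], all $\lambda_{ij}$ are equal and of order $1/K$, and all $\beta_j$ are equal.

*2) Communication model:* A node is *infected* if it has the packet and *susceptible* otherwise. A meeting of a susceptible node with a source or an infected node is an *offer*. The packet can be copied, instantaneously, at an offer and at no other time.

*3) Relaying model:* A *policy* decides at each offer whether to copy. It may use all meetings in the network up to and including the present one, and an independent random seed. We write $\sigma_j$ for the time of the first offer to $j$, and $\theta_j\in[\sigma_j,\infty]$ for the time at which $j$ is copied.

A policy is *distributed* if, until a relay first meets another of the $K$ nodes, the decisions at its offers are determined by the seed and the times of its own meetings with sources. Nothing is required afterwards. This class contains every protocol in which the $K$ nodes exchange all they know when they meet, while the sources supply only the packet and a prearranged header.

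### A. The Forwarding Problem

Fix a deadline $T$. Delivery to destination $j$ at time $t\le T$ earns a net reward $g_j(t)\in[0,1]$, continuous and nonincreasing in $t$. A copy to a relay costs $\gamma>0$, and we set $g_j\equiv-\gamma$ for $j\in\mathcal R$. The aim is to maximize
$$J(\pi)=\mathbb E\sum_j g_j(\theta_j)1_{\{\theta_j\le T\}}.\tag{3}$$
Let $J^*$ be the maximum over all policies.

A vector of *timers* $\tau\in[0,T]^{\mathcal R}$ defines the open loop policy that always copies to destinations, and copies to relay $j$ if and only if $t\le\tau_j$. We set $\tau_j=T$ for destinations.

## III. Optimal Forwarding in the Fluid Model

### A. The Fluid Formulation

For measurable controls $u_j(t)\in[0,1]$, let $x(0)=0$ and
$$\dot x_j=u_j(1-x_j)h_j,\qquad h_j=\beta_j+\sum_i\lambda_{ij}x_i.\tag{4}$$
The fluid reward is $F(u)=\sum_j\int_0^Tg_j\,dx_j$, and $F^*$ is its supremum. Write
$$a_j(t)=\int_0^th_j(s)\,ds,\qquad y_j=1-e^{-a_j}.$$
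Under timers, $x_j(t)=y_j(t\wedge\tau_j)$.

We now replace the time at which a relay stops accepting by the amount it accepts. For $c\in[0,1]^{\mathcal R}$, with $c_j=1$ for destinations, let $x^c$ solve
$$x_j(t)=\min\Big\{c_j,\ 1-\exp\Big(-\int_0^t\big(\beta_j+\textstyle\sum_i\lambda_{ij}x_i(s)\big)ds\Big)\Big\},\tag{5}$$
and define
$$f(c)=\sum_{j\in\mathcal D}\int_0^Tg_j\,dx^c_j-\gamma\sum_{j\in\mathcal R}c_j.\tag{6}$$

### B. Optimal Policy

Given timers and their trajectory, define *prices* by the backward equations
$$\begin{aligned}G_j(t)&=g_j(t)+\int_t^Tb_j(s)\,ds,\qquad b_j=\sum_k\lambda_{jk}p_k,\\ p_k(t)&=e^{-a_k(t)}G_k^+(t)-\int_t^TG_k^+\,dy_k.\end{aligned}\tag{7}$$
Here $p_k(t)$ is the worth of one more meeting between $k$ and a carrier at time $t$, and $G_j(t)$ is the net worth of copying to $j$ at time $t$. We call the timers *balanced* if $\tau_i=\inf\{t:G_i(t)\le0\}$ for every relay $i$.

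**Theorem III.1.**

(a) The function $f$ is concave, and $\max f=F^*$.

(b) There is exactly one balanced timer vector $\tau^*$. It attains $F^*$, and every timer vector that attains $F^*$ has the same trajectory.

*Proof:* See Appendix A. ∎

So $\tau^*$ is found by maximizing a concave function over a cube and then integrating (7) once.

## IV. Asymptotically Optimal Epidemic Forwarding

### A. The Loss of the Timers

**Theorem IV.1.** There is a constant $C$, depending only on upper bounds for $\Lambda$ and $T$, such that the following hold on every network satisfying (1).

(a) The balanced timers satisfy
$$F^*-CK\delta\ \le\ J(\tau^*)\ \le\ J^*\ \le\ F^*+C(1+1/\gamma)K\delta .$$

(b) Under any timers, with fluid trajectory $x$,
$$\sum_j\sup_{t\le T}\big|\mathbb P(\theta_j\le t)-x_j(t)\big|\le CK\delta .$$

*Proof:* See Appendix B. ∎

The order $\delta$ has a simple explanation. An informed controller sees the worth of relay $i$ fluctuate by about $n_i$. This can change its decision only if the offer comes within a time of about $n_i$ of $\tau_i^*$, so it gains about $n_i^2$. The proof must also exclude gains from large coordinated departures from the fluid trajectory. Concavity does this.

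*Remark IV.1.* The theorem also covers the energy constraint that corresponds to $\gamma$. Let $B=\sum_{j\in\mathcal R}x_j(T)$ under $\tau^*$. The timers make at most $B+O(K\delta)$ relay copies on average. No policy that makes at most $B$ on average exceeds their expected delivery reward by more than $O(K\delta)$.

### B. A Matching Lower Bound

**Theorem IV.2.** Let $0<\lambda_-\le\lambda_+$. There are $T,\gamma>0$, depending only on $\lambda_-$ and $\lambda_+$, with the following property. Consider any network with $\lambda_-\le\sum_j\lambda_{ij}\le\lambda_+$ for all $i$, source rates $\beta_j=1/T$ and unit delivery rewards. Then there is a set of destinations for which every distributed policy $\pi$ satisfies
$$J^*-J(\pi)\ge T^2K\delta .$$

*Proof:* See Appendix C. ∎

Timers are distributed. Hence, on this instance, the gap per node between the best closed loop policy and the best distributed policy is $\Theta(\delta)$, with constants that depend only on $\lambda_-$ and $\lambda_+$. Some choice of instance is needed, since there is no gap if, for example, every node is a destination.

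*Distributed implementation:* The packet carries its time of generation. Relay $j$ needs the single number $\tau_j^*$, and accepts the packet if its age is at most $\tau_j^*$. No state information is exchanged.

## V. Forwarding with Unknown Meeting Rates

Suppose that $\Lambda$ is known but $\lambda_{ij}$ and $\beta_j$ are not. Before the packet is generated, all meetings, including those with the sources, are recorded for a time $W$. The timers are then computed in three steps.

1. Estimate each rate by the number of recorded meetings divided by $W$.
2. Call a node *busy* if its estimated total rate exceeds $2\Lambda$, and set to zero every estimate that involves a busy node. Denote the result by $(\hat\lambda,\hat\beta)$.
3. Use the balanced timers $\hat\tau$ of the network $(\hat\lambda,\hat\beta)$.

**Theorem V.1.** There is a constant $C$, depending only on $\Lambda$, $T$ and $\gamma$, such that on every network satisfying (1),
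$$\mathbb E\,[J^*-J(\hat\tau)]\le CK\Big(\delta+\frac1W\Big),$$
where the expectation is over the trace.

*Proof:* See Appendix D. ∎

*Remark V.1.* The rate matrix need not be estimated well. If all rates are of order $1/K$ and $1\ll W\ll K$, nearly every entry of $\hat\lambda$ is zero. The loss per node nevertheless tends to zero.

## VI. The Trade-off between Delay and Energy

We return to the objective of [1], in which there is no deadline. Fix $\alpha\in(0,1)$ and $\Gamma>0$. Let $\mathcal T_\alpha$ be the first time at which $\lceil\alpha|\mathcal D|\rceil$ destinations have the packet, and let $N_{\mathcal R}$ be the number of relays ever copied. Leaving out the fixed cost of copying to the destinations, the cost of a policy is
$$\mathcal C(\pi)=\mathbb E\big[\mathcal T_\alpha+\Gamma N_{\mathcal R}/K\big].$$
For timers $\tau\in[0,\infty)^{\mathcal R}$, let $t_\alpha(\tau)$ be the time at which $\sum_{\mathcal D}x_j$ reaches $\alpha|\mathcal D|$. Put
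$$v^*=\inf_\tau\Big\{t_\alpha(\tau)+\frac\Gamma K\sum_{j\in\mathcal R}x_j(\infty)\Big\}.$$

**Theorem VI.1.** Assume (1), $K\ge2$, $|\mathcal D|\ge m_0K$ and $\beta_j\ge\beta_0$ for all $j\in\mathcal D$, where $m_0,\beta_0>0$. Then some timers $\tau^\circ$ attain $v^*$ and satisfy
$$v^*-C\Big(\delta+\sqrt{\tfrac{\log K}K}\Big)\le\inf_\pi\mathcal C(\pi)\le\mathcal C(\tau^\circ)\le v^*+C\Big(\delta+\tfrac1{\sqrt K}\Big),$$
where $C$ depends only on $\Lambda,\alpha,\Gamma,m_0$ and $\beta_0$.

*Proof:* See Appendix E. ∎

The homogeneous model of [1] satisfies these assumptions with $\delta=O(1/K)$.

## VII. Conclusion

On networks with total meeting rates bounded above and below, the worst-case value of state information for forwarding by a fixed deadline is of order $\delta$ per node. Timers attain this order. They come from a concave program and can be learned from a short trace.

Our constants grow exponentially with $\Lambda T$. The results therefore do not cover a single source in a large network, where dissemination takes a time of order $\log K$, or hubs with unbounded meeting rates. We have not shown that the terms $1/W$ and $\sqrt{\log K/K}$ are sharp.

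## Appendix A. Proof of Theorem III.1

(a) The right side of (5) is a monotone Lipschitz Volterra map of $x$, so its iterates converge to $x^c$ from any starting trajectory. The map preserves concavity in $c$, because $1-e^{-a}$ and the minimum are concave and nondecreasing. Hence each $x_j^c(t)$ is concave in $c$. It is continuous in $c$ by Gronwall's inequality. For a destination,
$$\int_0^Tg_j\,dx_j=g_j(T)x_j(T)+\int_0^Tx_j\,d(-g_j)$$
is a nonnegative linear functional of $x_j$. So $f$ is concave and continuous.

Let $x$ be the trajectory of a control $u$, and take $c_j=x_j(T)$ for the relays. Then $x$ satisfies (5) with "$\le$". Iterating gives $x\le x^c$, so $F(u)\le f(c)$. Conversely, $x^c$ is the trajectory of the timers $\tau_j=T\wedge\inf\{t:y_j(t)\ge c_j\}$, whose reward is at least $f(c)$. This proves (a).

(b) From now on, $\kappa=\gamma/T$.

**Lemma A.1.** For any timers, (7) has a unique solution. The functions $G_j$ and $p_j$ are continuous and nonincreasing, and $0\le p_j\le G_j^+\le e^{\Lambda T}$. For a relay $i$, with $t_i=\inf\{t:G_i(t)\le0\}$,
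$$b_i\ge\kappa\ \text{ on }[0,t_i),\qquad |G_i(t)|\ge\kappa|t-t_i|\ \text{ on }[0,T].\tag{A.1}$$

*Proof:* System (7) is a Lipschitz Volterra equation for $G$, solved by iteration from $G=g$. If $G_k$ is continuous and nonincreasing, let $\mu_k$ be the nonnegative measure on $[0,T]$ with $\mu_k([t,T])=G_k^+(t)$. By Fubini's theorem,
$$p_k(t)=\int_{[t,T]}e^{-a_k(r)}\mu_k(dr).\tag{A.2}$$
So $p_k$ is nonincreasing and $0\le p_k\le G_k^+$, and the next iterate is again continuous and nonincreasing. Gronwall's inequality gives $G_j^+\le e^{\Lambda T}$.

For a relay, $b_i$ is nonincreasing, so $G_i$ is convex, and $G_i(T)=-\gamma$. If $t_i>0$, then $\int_{t_i}^Tb_i=\gamma$, so $b_i\ge\kappa$ on $[0,t_i]$. For $t\ge t_i$, convexity gives $G_i(t)\le-\gamma(t-t_i)/(T-t_i)$. These facts prove (A.1). ∎

If $G_i$ and $\hat G_i$ are two such relay prices, evaluating both at the larger of $t_i,\hat t_i$ gives
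$$\kappa|t_i-\hat t_i|\le\sup_t|G_i(t)-\hat G_i(t)|.\tag{A.3}$$
By Gronwall's inequality, the trajectory and the prices depend continuously on $\tau$ in the supremum norm. So $\tau\mapsto(t_i)$ is a continuous map of $[0,T]^{\mathcal R}$ into itself. Brouwer's theorem gives balanced timers $\tau^*$. Let $x,h,a,G,b,p$ refer to them.

Define $\Phi(a_j,G_j)=\int_0^TG_j^+\,d(1-e^{-a_j})=\int(1-e^{-a_j})\,d\mu_j$. For any other trajectory, marked by primes, concavity of $1-e^{-a}$ and (A.2) give
$$\Phi(a_j',G_j)\le\Phi(a_j,G_j)+\int_0^Tp_j(h_j'-h_j)\,dt.\tag{A.4}$$
Since $x_j'\le y_j'$, we also have
$$\int G_j\,dx_j'\le\int x_j'\,d\mu_j\le\Phi(a_j',G_j),\tag{A.5}$$
with equality for the balanced trajectory. Now
$$\int G_j\,dx_j'=\int g_j\,dx_j'+\int b_jx_j'\,dt,\qquad \sum_jb_j(x_j'-x_j)=\sum_jp_j(h_j'-h_j).$$
Summing (A.4) and (A.5) over $j$ shows that no control beats $\tau^*$. It follows that
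$$F^*=\sum_k\int y_k\,d\mu_k-\sum_k\int_0^Tp_k(h_k-\beta_k)\,dt.\tag{A.6}$$

If timers $\tau'$ are optimal, (A.5) is an equality. By (A.1), $y_j'$ is then constant between $\tau_j'$ and $\tau_j^*$. So $x'$ solves (4) under $\tau^*$, and $x'=x$. Balanced timers are optimal and are determined by their trajectory, so they are unique. ∎

## Appendix B. Proof of Theorem IV.1

Here $C$ depends only on upper bounds for $\Lambda$ and $T$. We let $\bar\lambda\in(0,\Lambda]$ be an upper bound for the row sums of $(\lambda_{ij})$, and hence for its operator norm. We keep $\bar\lambda$ and $\kappa$ explicit for use in Appendix C. Fluid quantities refer to $\tau=\tau^*$ until the proof of part (b).

It suffices to consider policies that copy to each destination at its first offer. Given any policy, simulate it, copy to relays exactly when the simulation does, and serve destinations at once. The real infected set contains the simulated one, so this is feasible, and the reward does not decrease. The relay copy times are unchanged, so a distributed policy remains distributed.

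Fix such a policy, and define
$$X_k(t)=1_{\{\theta_k\le t\}},\quad Y_k(t)=1_{\{\sigma_k\le t\}},\quad H_k=\beta_k+\sum_i\lambda_{ik}X_i,\quad A_k(t)=\int_0^tH_k\,ds,$$
$$\Delta_k=A_k-a_k,\qquad M_k(t)=Y_k(t)-\int_0^t(1-Y_k)H_k\,ds,\qquad Z_k=(1-Y_k)e^{A_k}.$$
Then
$$Y_k-y_k=-e^{-a_k}(Z_k-1)+e^{-a_k}Z_k(1-e^{-\Delta_k}).\tag{B.1}$$
Let $\mathcal G_i$ be generated by the seed and all meetings, past and future, that involve node $i$.

**Lemma B.1.** Let $c\in\mathbb R^K$, with Euclidean norm $|c|$, and let $r\le t\le T$.

(a) The $M_k$ are orthogonal martingales. So are the $Z_k$, which have mean one, and
$$\mathbb E\Big(\sum_kc_k(Z_k(t)-1)\Big)^4\le C|c|^4.$$

(b) The same holds conditionally on $\mathcal G_i$ for the stopped processes $Z_k(\cdot\wedge\theta_i)$, $k\ne i$.

(c) If $c_i=0$, then $\big|\mathbb E[Y_i(r)\sum_kc_k(Z_k(t)-1)]\big|\le C|c|\,(\mathbb E\Delta_i(r)^2)^{1/2}$.

*Proof:* (a) The first offer to $k$ has intensity $(1-Y_k)H_k$. So $M_k$ is a martingale, and $dZ_k=-e^{A_k}dM_k$. A meeting is the first offer to at most one node, so martingales with different indices never jump together. They have finite variation and are therefore orthogonal.

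Each $Z_k$ jumps at most once, by at most $e^{\Lambda T}$. The quadratic variation of $\sum c_kZ_k$ is thus at most $e^{2\Lambda T}|c|^2$. The Burkholder–Davis–Gundy inequality bounds the fourth moment by a constant times the expected square of the quadratic variation.

(b) Up to time $\theta_i$, node $i$ makes no offers and contributes nothing to $H_k$. So $M_k(\cdot\wedge\theta_i)$ is a sum of integrals of predictable processes against compensated meeting processes that do not involve $i$. These processes are independent of $\mathcal G_i$, so the argument for (a) applies in the filtration enlarged by $\mathcal G_i$.

(c) Apply (B.1) to $Y_i(r)$. Constants and $Z_i(r)$ are orthogonal to the sum, and the remaining term is at most $C|\Delta_i(r)|$ in absolute value. Use the Cauchy–Schwarz inequality. ∎

Put $\psi(z)=e^{-z}-1+z\ge0$, and
$$\xi_i=\sum_k\lambda_{ik}p_k(Z_k-1),\qquad \ell_i=G_i^+(\sigma_i)1_{\{\sigma_i\le T\}}-G_i(\theta_i)1_{\{\theta_i\le T\}}.$$
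Since $G_i$ is nonincreasing, $\ell_i\ge0$. It vanishes for destinations, and for all nodes under $\tau^*$.

**Lemma B.2.** $J(\pi)=F^*-S-L+I$, where
$$S=\sum_k\int e^{-a_k}\mathbb E[Z_k\psi(\Delta_k)]\,d\mu_k\ge0,\qquad L=\sum_i\mathbb E\ell_i,\qquad I=\sum_i\int_0^T\mathbb E[X_i\xi_i]\,dt.$$

*Proof:* By the definitions of $G$, $\mu$ and $\ell$,
$$J(\pi)=\sum_k\int\mathbb EY_k\,d\mu_k-L-\sum_k\int_0^Tp_k(\mathbb EH_k-\beta_k)\,dt.$$
By (B.1) and the martingale property of $Z_k$,
$$\mathbb EY_k(r)-y_k(r)=e^{-a_k(r)}\Big(\int_0^r\mathbb E[Z_k(H_k-h_k)]\,dt-\mathbb E\big[Z_k(r)\psi(\Delta_k(r))\big]\Big).\tag{B.2}$$
Integrate this against $\mu_k$, and use (A.2) and (A.6). The result is
$$J(\pi)=F^*-S-L+\sum_k\int_0^Tp_k\,\mathbb E[(Z_k-1)H_k]\,dt.$$
The last sum equals $I$, because $\mathbb EZ_k=1$. ∎

We measure departure from the timers by
$$\chi_i(t)=X_i(t)-Y_i(t\wedge\tau_i)\in\{-1,0,1\},\qquad d_i=\int_0^T|\chi_i|\,dt.$$
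On every sample path, each node satisfies at least one of
$$\text{(i)}\ \ \kappa d_i\le\ell_i,\qquad\qquad\text{(ii)}\ \ \sigma_i\le T\ \text{ and }\ \kappa|\sigma_i-\tau_i|\le\ell_i.\tag{B.3}$$
Indeed, if $d_i>0$, then $i$ is a relay, and (A.1) applies in each of the three possible cases.

- If $\sigma_i<\theta_i\le\tau_i$, then $\ell_i\ge\kappa(\theta_i-\sigma_i)=\kappa d_i$.
- If $\sigma_i\le\tau_i<\theta_i$, then $\ell_i\ge G_i(\sigma_i)\ge\kappa(\tau_i-\sigma_i)$.
- If $\tau_i<\sigma_i\le\theta_i\le T$, then $\ell_i=-G_i(\theta_i)\ge\kappa(\sigma_i-\tau_i)$.

**Lemma B.3.** $U:=\sum_k\int_0^T\mathbb E(H_k-h_k)^2dt\le C(K\delta+\bar\lambda^2L/\kappa)$.

*Proof:* We have
$$H_k(t)-h_k(t)=\sum_i\lambda_{ik}(Y_i-y_i)(t\wedge\tau_i)+\sum_i\lambda_{ik}\chi_i(t).$$
Insert (B.1) in the first sum. By orthogonality, the terms in $Z_i-1$ contribute a mean square of at most $Cn_k^2$. The other terms contribute at most $C\sum_i\lambda_{ik}\int_0^t|H_i-h_i|\,ds$ in absolute value. Squaring, summing over $k$ and applying Gronwall's inequality gives
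$$U\le CK\delta+C\,\mathbb E\sum_k\int_0^T\Big(\sum_i\lambda_{ik}|\chi_i|\Big)^2dt.\tag{B.4}$$
Split the inner sum according to (B.3). For the nodes satisfying (i), the operator norm bound shows that the sum of the integrated squares is at most $\bar\lambda^2\sum_i\ell_i/\kappa$.

For the other nodes, the inner sum is at most $V_k=\sum_i\lambda_{ik}1_{\{i\text{ satisfies (ii)}\}}$. Let $m_k=\sum_i\lambda_{ik}\ell_i/\kappa$. For $\rho>0$, let $B_k(\rho)$ be the sum over $i$ of $\lambda_{ik}$ times the increment of $M_i$ on $[\tau_i-\rho,\tau_i+\rho]\cap[0,T]$. Separating the nodes whose first offer falls in this window gives
$$V_k\le2\Lambda\bar\lambda\rho+|B_k(\rho)|+m_k/\rho,$$
and the last term is absent when $\rho=T$.

By orthogonality, $\mathbb EB_k(\rho)^2\le2\Lambda\rho n_k^2$. Summing over dyadic values shows that $B_k=\sup_{l\ge0}|B_k(2^{-l}T)|$ satisfies $\mathbb EB_k^2\le Cn_k^2$. Choose the smallest $\rho=2^{-l}T$ that is at least $T\wedge(m_k/\bar\lambda)^{1/2}$, or let $l\to\infty$ if $m_k=0$. Then $V_k\le B_k+C(\bar\lambda m_k)^{1/2}$, and so
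$$\sum_k\mathbb EV_k^2\le C(K\delta+\bar\lambda^2L/\kappa).$$
Substitution in (B.4) proves the lemma. ∎

Write $I=I_1+I_2$, where
$$I_1=\sum_i\int_0^T\mathbb E[Y_i(t\wedge\tau_i)\xi_i(t)]\,dt,\qquad I_2=\sum_{i\in\mathcal R}\int_0^T\mathbb E[\chi_i\xi_i]\,dt.$$
We have $\sum_k\sup_t\mathbb E\Delta_k(t)^2\le TU$, and $\psi(z)\le Cz^2$ for $|z|\le\Lambda T$. Together with Lemma B.1(c), this gives
$$S\le CU,\qquad|I_1|\le C(K\delta\,U)^{1/2}.\tag{B.5}$$

**Lemma B.4.** Every policy satisfies $|I_2|\le L/2+CK\delta/\kappa$. A distributed policy satisfies $|I_2|\le L/2+C\bar\lambda K\delta/\kappa$.

*Proof:* Since $\sigma_i\le\theta_i$, the variable $\chi_i(t)$ is known at time $t\wedge\theta_i$. By optional stopping we may replace $\xi_i(t)$ in $I_2$ by
$$\tilde\xi_i(t)=\sum_k\lambda_{ik}p_k(t)\big(Z_k(t\wedge\theta_i)-1\big).$$
Let $Q_i^2=\int_0^T\tilde\xi_i^2\,dt$. Lemma B.1(b) gives $\mathbb E[\tilde\xi_i(t)\mid\mathcal G_i]=0$ and $\mathbb E[Q_i^4\mid\mathcal G_i]\le Cn_i^4$.

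Let $\rho_i$ be the distance from $\tau_i$ to the nearest meeting of $i$ of any kind in $[0,T]$, or $\infty$ if there is none. It is $\mathcal G_i$-measurable, and $\rho_i\le|\sigma_i-\tau_i|$ when $\sigma_i\le T$. By Cauchy–Schwarz and (B.3),
$$\Big|\int_0^T\chi_i\tilde\xi_i\,dt\Big|\le\sqrt{d_i}\,Q_i\le\frac{\ell_i}2+\frac{Q_i^2}{2\kappa}+\Big(\sqrt T\,Q_i-\frac{\kappa\rho_i}2\Big)^+.$$
For $z,u>0$ we have $(z-u)^+\le\min\{z,z^4/u^3\}$. So the conditional mean of the last two terms, given $\mathcal G_i$, is at most
$$Cn_i^2/\kappa+C\min\{n_i,\ n_i^4/(\kappa\rho_i)^3\}.\tag{B.6}$$
The law of $\rho_i$ on $(0,\infty)$ has density at most $2\Lambda$, and the minimum in (B.6) has integral $3n_i^2/(2\kappa)$ over $(0,\infty)$. This proves the first claim.

Now let the policy be distributed, and let $E_i\in\mathcal G_i$ be the event that $i$ meets another of the $K$ nodes during $[0,T]$. Outside $E_i$, the path $\chi_i$ is determined by $\mathcal G_i$, so it contributes zero to $I_2$. Moreover $\mathbb P(E_i)\le\bar\lambda T$. Distinguishing whether the nearest meeting is with a node or a source gives
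$$\mathbb P(E_i,\ \rho_i\in d\rho)\le(2\bar\lambda+2\Lambda\bar\lambda T)\,d\rho.$$
So the expectation of (B.6) on $E_i$ is at most $C\bar\lambda n_i^2/\kappa$. ∎

*Proof of part (a).* Lemma B.3 and (B.5) give $|I_1|\le L/4+C(1+\bar\lambda^2/\kappa)K\delta$. Combining this with Lemmas B.2–B.4, we obtain
$$F^*-C(1+1/\kappa)(K\delta+L)\le J(\pi)\le F^*+C(1+1/\kappa)K\delta.\tag{B.7}$$
For distributed policies we obtain
$$J(\pi)\le F^*+C(1+\bar\lambda/\kappa)K\delta.\tag{B.8}$$
The upper bound in (B.7) is the required bound on $J^*$. Under $\tau^*$ we have $L=I_2=0$ and $U\le CK\delta$, so $J(\tau^*)\ge F^*-CK\delta$.

*Proof of part (b).* Let the policy be any timer vector, and let the fluid quantities refer to it. Lemma B.1, (B.2) and (B.4) did not use balance. Since now $\chi\equiv0$, we have $U\le CK\delta$. In (B.2) write
$$\mathbb E[Z_k(H_k-h_k)]=\sum_i\lambda_{ik}\big(\mathbb EX_i-x_i+\mathbb E[(Z_k-1)X_i]\big).$$
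Lemma B.1(c), with $c_k=\pm\lambda_{ik}$ and suitable signs, gives
$$\sum_{i,k}\lambda_{ik}\big|\mathbb E[(Z_k-1)X_i]\big|\le C(K\delta\,U)^{1/2}\le CK\delta.$$
Hence $\varphi(t)=\sum_k\sup_{r\le t}|\mathbb EY_k(r)-y_k(r)|$ satisfies $\varphi(t)\le CK\delta+\Lambda\int_0^t\varphi$. Gronwall's inequality completes the proof, because $X_k(t)=Y_k(t\wedge\tau_k)$ and $x_k(t)=y_k(t\wedge\tau_k)$. ∎

## Appendix C. Proof of Theorem IV.2

Let $q=\lambda_-/\lambda_+$ and $T=\epsilon/\lambda_+$, where $\epsilon\in(0,1]$ will be chosen in terms of $q$. Measure time in units of $T$. Then the deadline is $1$, all $\beta_j$ equal $1$, and the row sums lie in $[q\epsilon,\epsilon]$. We take $\Lambda=2$, $\bar\lambda=\epsilon$ and
$$\gamma=\kappa=e^{-2}q\epsilon/4.$$
In these units we must prove a gap of $K\delta$. The positive constants $C,c,c_1$ below depend only on $q$.

*The destinations.* Call $i$ *good* if it is a relay and
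$$\sum_{k\in\mathcal D}\lambda_{ik}\ge\frac12\sum_k\lambda_{ik},\qquad\sum_{k\in\mathcal D}\lambda_{ik}^2\ge\frac{n_i^2}2.$$
Place the nodes in $\mathcal D$ by independent fair coins. Each inequality has probability at least $1/2$, by symmetry. Both are increasing events, so they are positively correlated by Harris's inequality. Neither involves the coin of $i$. Thus $i$ is good with probability at least $1/8$, and we can fix $\mathcal D$ so that
$$\sum_{i\text{ good}}n_i^2\ge K\delta/8.$$

For a destination $k$, the measure $\mu_k$ has a unit atom at $1$, so $p_k\ge e^{-2}$ by (A.2). Also $p_k\le e^2$ for every node. A good relay therefore has $2\gamma\le b_i\le e^2\epsilon$, which implies
$$1/2\le\tau_i\le1-e^{-4}q/4.\tag{C.1}$$

*An informed policy.* Put $P_k(t)=\int_t^1p_k\,ds$ and $\eta_i=\sum_k\lambda_{ik}P_k(Z_k-1)$. The policy $\pi^+$ serves destinations at once. It copies to relay $i$ at its first offer if $(G_i+\eta_i)(\sigma_i)>0$, and otherwise never does. By optional stopping at $\sigma_i$,
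$$\begin{aligned}I_2-L&=\sum_{i\in\mathcal R}\mathbb E\Big[(G_i+\eta_i)(\sigma_i)\big(1_{\{\theta_i=\sigma_i\}}-1_{\{\sigma_i\le\tau_i\}}\big);\ \sigma_i\le1\Big]\\&\ge\sum_{i\in\mathcal R}\mathbb E\big[(G_i+\eta_i)^-(\sigma_i);\ \sigma_i\le\tau_i\big].\end{aligned}\tag{C.2}$$

Fix a good $i$. Condition on $\mathcal G_i$, on the event that the first meeting of $i$ is with a source and occurs at a time $t\in[1/4,\tau_i]$. Such a time has density at least $e^{-2}$, and on this event $\sigma_i=t\le\theta_i$. By Lemma B.1(b), $\eta_i(t)$ has conditional mean zero and fourth moment at most $Cn_i^4$.

Each destination $k$ has met a source by time $t$ with conditional probability at least $1-e^{-1/4}$, and in that case $Z_k(t)=0$. By (C.1), $P_k(t)\ge c$. Orthogonality and goodness now give $\mathbb E[\eta_i(t)^2\mid\mathcal G_i]\ge cn_i^2$. Hölder's inequality, in the form $\mathbb E|\eta|\ge(\mathbb E\eta^2)^{3/2}(\mathbb E\eta^4)^{-1/2}$, yields
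$$\mathbb E[\eta_i(t)^-\mid\mathcal G_i]\ge c_1n_i,$$
where we may take $c_1\le1$.

Consider the interval of length $c_1n_i/(2e^2\epsilon)$ that ends at $\tau_i$. Since $n_i\le\epsilon$, it lies in $[1/4,\tau_i]$. On it, $G_i\le c_1n_i/2$. So the $i$th term of (C.2) is at least $cn_i^2/\epsilon$, and
$$I_2-L\ge cK\delta/\epsilon.$$

In particular $L\le I_2$, so Lemma B.4 gives $L\le CK\delta/\kappa$. As $\bar\lambda/\kappa\le C$, Lemma B.3 gives $U\le CK\delta$, and then $S+|I_1|\le CK\delta$ by (B.5). By Lemma B.2,
$$J(\pi^+)\ge F^*+(c/\epsilon-C)K\delta.$$
By (B.8), every distributed policy earns at most $F^*+CK\delta$. For small enough $\epsilon$, depending only on $q$, the difference is at least $K\delta$. In the original units this is $T^2K\delta$. ∎

## Appendix D. Proof of Theorem V.1

Here constants may also depend on $\gamma$. Hats refer to the balanced solution of the estimated network. A check denotes a difference, as in $\check x=\hat x-x$. We write $\|\cdot\|$ for the norm of $L^2([0,T];\mathbb R^K)$. Define the residuals
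$$r=\hat\beta-\beta+(\hat\lambda-\lambda)x,\qquad r'=(\hat\lambda-\lambda)p,$$
so that
$$\check h=\hat\lambda\check x+r,\qquad\check b=\hat\lambda\check p+r'.\tag{D.1}$$

**Lemma D.1.** $\mathbb E(\|r\|^2+\|r'\|^2)\le CK/W$.

*Proof:* The functions $x$ and $p$ are bounded and deterministic. Before the busy nodes are removed, each $r_j(t)$ and $r_j'(t)$ therefore has mean zero and variance at most $C/W$.

Let $s_j$ be the estimated total rate of $j$ before removal, and $e_j$ the part removed. Removal changes the residuals at $j$ by at most $Ce_j$. For busy nodes $e_j=s_j$. For the others $e_j\le2\Lambda$, and their $e_j$ sum to at most $\sum_{\text{busy}}s_i$. A busy node has $2\Lambda<s_j\le2(s_j-\mathbb Es_j)$. Hence
$$\sum_je_j^2\le2\sum_{j\text{ busy}}s_j^2\le8\sum_j(s_j-\mathbb Es_j)^2,$$
which has mean at most $8K\Lambda/W$. ∎

**Lemma D.2.** For every trace, $\|\check b\|\le C(\|r\|+\|r'\|)$.

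*Proof:* Let $w_j=|y_j(\hat\tau_j)-y_j(\tau_j^*)|$. Between the two timers, $dy_j$ has mass $w_j$ and density at most $\Lambda$. By (A.1), the integral of $|\hat G_j|\,dy_j$ over this interval is at least $\kappa w_j^2/(2\Lambda)$. Comparing $\Phi(a_j,\hat G_j)$ with $\int\hat G_j\,dx_j$, and $\Phi(\hat a_j,G_j)$ with $\int G_j\,d\hat x_j$, we get
$$\begin{aligned}\Phi(a_j,\hat G_j)&\ge\Phi(a_j,G_j)+\int\check b_jx_j\,dt+\frac{\kappa w_j^2}{2\Lambda},\\ \Phi(\hat a_j,G_j)&\ge\Phi(\hat a_j,\hat G_j)-\int\check b_j\hat x_j\,dt.\end{aligned}$$
Inequality (A.4), applied in each network, gives
$$\begin{aligned}\Phi(a_j,\hat G_j)&\le\Phi(\hat a_j,\hat G_j)-\int\hat p_j\check h_j\,dt,\\ \Phi(\hat a_j,G_j)&\le\Phi(a_j,G_j)+\int p_j\check h_j\,dt.\end{aligned}$$
Together these yield $\kappa w_j^2/(2\Lambda)\le\int(\check b_j\check x_j-\check p_j\check h_j)\,dt$. Sum over $j$ and use (D.1). The terms containing $\hat\lambda$ cancel, leaving
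$$|w|^2\le C\big(\|r'\|\,\|\check x\|+\|r\|\,\|\check p\|\big).\tag{D.2}$$

The formula $x_j(t)=y_j(t\wedge\tau_j)$ and (7) give
$$|\check x_j(t)|\le w_j+\int_0^t|\check h_j|\,ds,\qquad|\check p_j(t)|\le C\int_t^T|\check b_j|\,ds+C\int_0^T|\check h_j|\,ds.$$
The operator norm of $\hat\lambda$ is at most $2\Lambda$. Apply Gronwall's inequality to (D.1), first forwards and then backwards in time. It shows that $\|\check x\|$, $\|\check h\|$, $\|\check p\|$ and $\|\check b\|$ are all at most $C(|w|+\|r\|+\|r'\|)$. Then (D.2) gives $|w|\le C(\|r\|+\|r'\|)$, and the lemma follows. ∎

Now condition on the trace and run $\hat\tau$ on the true network. The loss $\ell_i$ vanishes unless $\sigma_i$ lies between $\tau_i^*$ and $\hat\tau_i$, which has probability at most $\Lambda|\hat\tau_i-\tau_i^*|$. On that interval $G_i$ and $\hat G_i$ have opposite signs, so $\ell_i\le\sup|\check G_i|$. By (A.3),
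$$L\le\frac\Lambda\kappa\sum_i\sup_t|\check G_i(t)|^2\le C\|\check b\|^2.$$
By the two lemmas, the mean of $L$ over the trace is at most $CK/W$. The two sides of (B.7) now give the theorem. ∎

## Appendix E. Proof of Theorem VI.1

Put $r_0=\beta_0(1-\alpha)m_0$ and $t_0=\beta_0^{-1}\log\frac1{1-\alpha}$. Until the target is met, the sources alone serve destinations at rate at least $r_0K$, in both the fluid and the stochastic system. All timers have $t_\alpha\le t_0$, and the zero timers show that $v^*\le t_0$.

Truncating timers at $t_\alpha$ does not increase their fluid cost. That cost is continuous on $[0,t_0]^{\mathcal R}$, because the target is crossed at a positive rate. So there is a minimizer $\tau^\circ$ whose entries are at most $t^\circ=t_\alpha(\tau^\circ)$.

**Lemma E.1.** Let $\Xi$ be the realized reward of any policy in problem (3). Then $\mathbb Ee^{u(\Xi-J^*)}\le e^{Cu^2K}$ for $0\le u\le1$. Under timers, the number of destinations infected at time $T$ has variance at most $CK$. Here $C$ depends only on upper bounds for $\Lambda$ and $T$.

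*Proof:* The expected number of time-ordered chains of meetings that start at a given node during $[0,T]$ is at most $\sum_l(\Lambda T)^l/l!=e^{\Lambda T}$.

Let $J^*(t,\mathcal S)$ be the optimal reward-to-go from the infected set $\mathcal S$. Starting from $\mathcal S$, simulate an optimal policy for $\mathcal S\cup\{j\}$, and make each of its copies whose sender really has the packet. Every copy that is missed lies on a chain from $j$ and loses at most $1$. Hence
$$\omega_j(t,\mathcal S):=\big[g_j(t)+J^*(t,\mathcal S\cup\{j\})-J^*(t,\mathcal S)\big]^+\le1+e^{\Lambda T}.$$
The dynamic programming equation is $-\partial_tJ^*=\sum_{j\notin\mathcal S}H_j\omega_j$. At an offer to $j$, the accumulated reward plus the reward-to-go rises by at most $\omega_j$. So $\Xi-J^*$ is at most the compensated sum of the $\omega_j$ over all offers. This martingale has jumps of at most $C$ and total jump rate at most $\Lambda K$. Its exponential moment is at most $\exp(\Lambda KT(e^{Cu}-1-Cu))$, which proves the first claim.

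Under timers, infecting one more node affects only nodes on chains from it. The conditional expectation of the final count is thus a martingale with jumps of at most $e^{\Lambda T}$ and jump rate at most $\Lambda K$. This gives the variance bound. ∎

*Upper bound.* Apply Theorem IV.1(b) and Lemma E.1 with deadline $t^\circ$. Under $\tau^\circ$, the mean of $N_{\mathcal R}$ exceeds its fluid value by at most $CK\delta$. The expected shortfall from $\lceil\alpha|\mathcal D|\rceil$ at time $t^\circ$ is at most $1+CK\delta+C\sqrt K$. Each missing delivery takes a mean time of at most $1/(r_0K)$. The bound on $\mathcal C(\tau^\circ)$ follows.

*Lower bound.* Fix $t\le t_0+1$, and write $m(c)=\sum_{\mathcal D}x_j^c(t)$. Follow $x^c$ until time $t$ and copy to no relay afterwards. This shows that, for every $c$,
$$v^*\le t+\frac\Gamma K\sum_{\mathcal R}c_j+\max_{s\in[0,1]}\frac{s\,(\alpha|\mathcal D|-m(c))}{r_0K}.$$
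Before the maximum is taken, the right side is continuous, linear in $s$, and convex in $c$ by Appendix A. By the minimax theorem, a single $s_t\in[0,1]$ makes the inequality hold for all $c$.

Consider problem (3) with deadline $t$, constant delivery reward $s_t$ and relay cost $\gamma=\Gamma r_0$, and mark its quantities by the subscript $t$. The last inequality bounds $\max f$. Theorems III.1 and IV.1 therefore give
$$J_t^*\le s_t\alpha|\mathcal D|+r_0K(t-v^*)+CK\delta,\tag{E.1}$$
with $C$ uniform in $t$.

Fix a policy, and let $\zeta$ be the maximum of $(\Xi_t-J_t^*)^+$ over $t\in\{1/K,2/K,\dots,\lceil Kt_0\rceil/K\}$. Lemma E.1, with $u=\sqrt{\log K/K}$, gives
$$\mathbb E\zeta\le u^{-1}\log\big(1+\lceil Kt_0\rceil e^{Cu^2K}\big)\le C\sqrt{K\log K}.$$
If $\mathcal T_\alpha\le t_0$, take the first grid point $t\ge\mathcal T_\alpha$. There $\Xi_t\ge s_t\alpha|\mathcal D|-\gamma N_{\mathcal R}$, so (E.1) gives
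$$\mathcal T_\alpha+\frac{\Gamma N_{\mathcal R}}K\ge v^*-\frac1K-C\delta-\frac\zeta{r_0K}.$$
This also holds if $\mathcal T_\alpha>t_0$, since $t_0\ge v^*$. Taking expectations completes the proof. ∎
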